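\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lem}[teor]{Lemma}
\newtheorem{Def}[teor]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\vare}{\varepsilon}
\newcommand{\pr}{\mathcal{M}_1^+}
\newcommand{\PD}{\mathrm{PD}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[The REM in TAP beyond concavity]{On the REM approximation of TAP free energies beyond concavity: the sharp threshold, and coexisting Parisi parameters.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kistler, Schmidt and Sebastiani obtained Poisson-Dirichlet weights and a two-valued overlap for random energy models with a strictly concave nonlinearity $\Phi$ of the self-overlap. We determine how far concavity can be relaxed, in low temperature and for non-lattice disorder with all exponential moments. For $\Phi\in C^3$, both conclusions hold for every such disorder if and only if $q(1-q)\Phi''(q)\le1$ on $(0,1)$. Thus $\Phi''\le4$ suffices. With $\Phi''\le4+\vare$ we construct a model in which a continuum of Parisi parameters coexist: the limiting weights are not a mixture of Poisson-Dirichlet laws, and the overlap has a density and is not ultrametric. We then classify the limit points of the Gibbs measure, both for $C^1$ and for polynomial $\Phi$. Polynomials produce exactly the finite families of phases with commensurable Parisi parameters. Finally, we show that the extensive cavity dynamics selects the largest Parisi parameter, so that stability under this dynamics is no longer automatic.
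\end{abstract}

\maketitle

\section{Introduction}

In low temperature, the Gibbs weights of Derrida's Random Energy Model \cite{D} follow a Poisson-Dirichlet law and the overlap takes two values. This is the picture of one-step replica symmetry breaking, 1RSB for short. Bolthausen and Kistler \cite{BK} considered REMs whose energies are functionals of empirical measures. They found the free energy for all continuous functionals, and the Poisson-Dirichlet limit for linear ones. Kistler, Schmidt and Sebastiani \cite{KSS} noticed that the Thouless-Anderson-Palmer (TAP) free energy leads to models of this kind with an additional term $\Phi(\text{self-overlap})$, and proved the 1RSB picture when $\Phi''<0$. The Parisi formula for the hierarchical extension \cite{SS} rests on the same hypothesis.

We find the exact range of validity of this picture and describe what replaces it outside that range. All results concern low temperature and non-lattice disorder with all exponential moments.

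\begin{itemize}
\item[i)] A nonlinearity $\Phi\in C^3$ gives the 1RSB picture for every disorder if and only if $\Phi$ \emph{plus the binary entropy} is concave.
\item[ii)] Arbitrarily close to this threshold there are smooth models with a continuum of coexisting Parisi parameters, and others whose Gibbs weights do not converge in law.
\item[iii)] For any given disorder we list all possible limiting behaviours, for $C^1$ and for polynomial $\Phi$, and show that each of them occurs.
\item[iv)] Stability under the extensive cavity dynamics, which is automatic in the setting of \cite{KSS}, becomes a selection principle that restores the Poisson-Dirichlet law.
\end{itemize}

The examples are finely tuned, as phase coexistence requires, but none of their ingredients depends on the volume. They are abstract models, and we make no claim about the Sherrington-Kirkpatrick (SK) or $p$-spin models themselves.

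The closest precedent for our limiting objects is the work of Derrida and Mottishaw \cite{DM}. They compute overlap statistics for a Poisson process of energies whose density is a sum of exponentials. They propose a union of two Gaussian REMs as a realization, and suggest that such densities matter at first order transitions between 1RSB phases. In the present class, two phases with different Parisi parameters do not coexist at an ordinary first order transition: Theorem \ref{poly} gives the resonance that is needed. Molchanov and Panov \cite{MP} obtain stable limits for a REM built on a mixture of two Gaussians. Mixtures of exponential intensities also appear in the analysis of competing particles by Ruzmaikina and Aizenman \cite{RA}, of which iv) is an extensive counterpart. Selection among maxima by their degeneracy is classical for Curie-Weiss models \cite{ENR}, and the idea of forcing non-convergence through nested wells comes from zero-temperature limits \cite{vER,CH}. The additional feature here is that each phase carries its own Parisi parameter, which changes the rules of the competition.

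Section \ref{tap} explains why non-concave nonlinearities arise. Section \ref{main} contains the model and the results, and Section \ref{proofs} the proofs. Two auxiliary facts are proved in the Appendix.

\section{TAP, $p$-spins, and the loss of concavity.}\label{tap}

Let $\mathcal H$ be the pure $p$-spin Hamiltonian, with covariance $Nq^p/2$ at overlap $q$. For magnetizations $\boldsymbol m\in(-1,1)^N$ with self-overlap $q=N^{-1}\sum_i m_i^2$, the TAP free energy is
\[
\frac{\beta}{N}\mathcal H(\boldsymbol m)-\frac1N\sum_{i}\mathcal I(m_i)+\frac{\beta^2}{4}\left[1-q^p-p(1-q)q^{p-1}\right],
\]
where $\mathcal I$ is the rate function of a fair coin. At a critical point the radial derivative vanishes, and by homogeneity this eliminates $\mathcal H(\boldsymbol m)$; see \cite{CLR}. What remains is an average of local terms plus
\begin{equation}\label{pspin}
\Phi_p(q)=\frac{\beta^2}{4}\left[1+(p-2)q^{p-1}-(p-1)q^p\right].
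\end{equation}
The REM approximation of \cite{KSS} keeps this functional and treats the local fields of $2^N$ solutions as independent. The SK nonlinearity $\Phi_2$ is concave, but for every $p\ge3$ the function $\Phi_p$ is strictly convex for small $q>0$. This suggests three questions.

\begin{itemize}
\item[Q1.] For which $\Phi$ does the 1RSB picture hold whatever the disorder?
\item[Q2.] Which limits can the Gibbs measure have for the other $\Phi$?
\item[Q3.] Which of these survive the extensive cavity dynamics?
\end{itemize}

\section{Beyond concavity: definitions, and main results.}\label{main}

Let $S$ be a Polish space and $\pr(S)$ the space of probability measures on $S$, with the weak topology. We write $\EE_\nu$ for the expectation under $\nu$, $H(\cdot\mid\cdot)$ for the relative entropy, and $|A|$ for the Lebesgue measure of $A\subset\R$.

\begin{Def}
An \emph{environment} consists of $\mu,\gamma\in\pr(S)$ and continuous functions $g:S\to[-1,1]$ and $f_1,f_2:S\to\R$ such that, for $(X,Y)$ of law $\mu\otimes\gamma$, the variables $U=g(X)^2$ and $V=f_1(X)+f_2(Y)$ satisfy
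\begin{itemize}
\item[E1)] $\E e^{tV}<\infty$ for all $t\in\R$;
\item[E2)] $|\E e^{i(sU+tV)}|<1$ for all $(s,t)\ne(0,0)$.
\end{itemize}
It is \emph{regular} if $f_1,f_2$ are bounded, $\sup g=1$, $\inf g=-1$, and $(U,V)$ has a density.
\end{Def}

Regular environments meet all the requirements that \cite{KSS} places on the disorder. The non-lattice condition E2) holds as soon as the law of $(U,V)$ has an absolutely continuous component, which is how the density assumption is used in that paper.

Let $\Phi\in C^1(\R)$ and let $(X_{\alpha,i},Y_{\alpha,i})$, $\alpha\le2^N$, $i\le N$, be independent copies of $(X,Y)$. The overlap, the Hamiltonian and the Gibbs measure are
\begin{gather*}
q_N(\alpha,\alpha')=\frac1N\sum_{i=1}^N g(X_{\alpha,i})g(X_{\alpha',i}),\qquad q_\alpha=q_N(\alpha,\alpha),\\
H_N(\alpha)=N\Phi(q_\alpha)+\sum_{i=1}^NV_{\alpha,i},\qquad
\mathcal G_N(\alpha)=\frac{e^{H_N(\alpha)}}{\sum_{\alpha'}e^{H_N(\alpha')}}.
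\end{gather*}

We need the thermodynamics at fixed self-overlap. For $\lambda\in\R$ and $m\in(0,1]$, let $\nu^{\lambda,m}$ be the probability measure with density proportional to $e^{m(\lambda U+V)}$ with respect to $\mu\otimes\gamma$, and set
\[
\Pi(\lambda,m)=\frac1m\left(\log\E e^{m(\lambda U+V)}+\log2\right),\qquad P(\lambda)=\min_{0<m\le1}\Pi(\lambda,m).
\]
By Lemma \ref{thermo} below, $J=P'(\R)$ is an open subinterval of $(0,1)$, and for $q\in J$ the minimum
\begin{equation}\label{G}
G(q)=\min_{\lambda\in\R,\ 0<m\le1}\{\Pi(\lambda,m)-\lambda q\}
\end{equation}
is attained at a unique point $(\lambda(q),m(q))$. We call $m(q)$ the \emph{Parisi parameter of the phase} $q$, and put
\begin{gather*}
\nu^q=\nu^{\lambda(q),m(q)},\qquad b(q)=\EE_{\nu^q}\,g(X),\qquad J_0=\{q\in J:m(q)<1\},\\
F=\max_J(\Phi+G),\qquad D=F-\Phi-G,\qquad A=\{q\in J:D(q)=0\}.
\end{gather*}
Only $F$, $D$ and $A$ depend on $\Phi$. The set $A$ is nonempty and compact. The model is in \emph{low temperature} if $A\subset J_0$. For $\Phi''<0$ one has $A=\{\bar q\}$ and $m(\bar q)=\bar m$ in the notation of \cite{KSS}, so the two notions of low temperature agree.

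\begin{Def}\label{state}
Let $\rho$ be a probability measure with compact support in $J_0$. Let $(\Gamma_j)$ be a Poisson process of rate one on $(0,\infty)$, and let $(x_j)$ be an independent i.i.d.\ sequence of law $\rho$. Set
\[
t_j=\Gamma_j^{-1/m(x_j)},\qquad w_j=\frac{t_j}{\sum_it_i},\qquad Q_{jj}=x_j,\qquad Q_{ij}=b(x_i)b(x_j)\quad(i\ne j).
\]
The \emph{$\rho$-state} is the law of $(w,Q)$ after relabelling by decreasing weight. Its \emph{overlap law} is $\E\sum_{i,j}w_iw_j\delta_{Q_{ij}}$. The Gibbs measure \emph{converges to the $\rho$-state} if, with $\alpha_1,\alpha_2,\dots$ the configurations by decreasing energy, the finite-dimensional laws of $(\mathcal G_N(\alpha_i),q_N(\alpha_i,\alpha_j))_{i,j}$ converge to it.
\end{Def}

Since $\sum_jw_j=1$, such convergence carries over to the joint law of the overlaps of any number of replicas. The $\delta_x$-state has Poisson-Dirichlet weights $\PD(m(x))$ and overlap values $x$ and $b(x)^2$. We call the model \emph{1RSB} if its Gibbs measure converges to such a state. This is the joint conclusion of \cite[Theorem 3.4 and Proposition 3.5]{KSS}.

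Our first result answers Q1. Let $\hh(q)=-q\log q-(1-q)\log(1-q)$, so that $\hh''(q)=-1/(q(1-q))$.

\begin{teor}[The exact range of 1RSB]\label{range}\leavevmode
\begin{itemize}
\item[a)] If $\Phi\in C^1$ and $\Phi+\hh$ is concave on $(0,1)$, then the model is 1RSB in every environment for which it is in low temperature.
\item[b)] If $\Phi\in C^3$ and $q(1-q)\Phi''(q)>1$ for some $q\in(0,1)$, then there is a regular environment in which the model is in low temperature and converges to a $\rho$-state with $\rho$ not a point mass. The self-overlap does not concentrate, and the limiting overlap takes at least three values.
\end{itemize}
\end{teor}

For each $p\ge3$, the nonlinearity \eqref{pspin} falls under a) up to a finite value of $\beta$, and under b) beyond it. In the environments built for b) the weights are still Poisson-Dirichlet. The next theorem shows that this too can fail, arbitrarily close to the threshold: note that a) covers all $\Phi$ with $\Phi''\le4$.

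\begin{teor}[A continuum of Parisi parameters]\label{continuum}
For every $\vare>0$ there are a regular environment and $\Phi\in C^\infty$ with $0\le\Phi''\le4+\vare$ such that the model is in low temperature and converges to a $\rho$-state with the following properties.
\begin{itemize}
\item[a)] The law $\rho\circ m^{-1}$ of the Parisi parameter has a density, and the law of the weights is not a mixture of the laws $\PD(m)$, $0<m<1$.
\item[b)] The overlap law has a density.
\item[c)] Almost surely, $Q_{ij},Q_{ik},Q_{jk}$ are distinct whenever $i,j,k$ are. In particular the overlap is not ultrametric.
\end{itemize}
In the same environment there is also $\Phi\in C^\infty$ with $|\Phi''|\le4+\vare$, in low temperature, for which the ranked Gibbs weights do not converge in law.
\end{teor}

We turn to Q2. Assume low temperature and fix a finite union $B\subset J_0$ of compact intervals whose interior contains $A$. Let $\Sigma(q)$ be the covariance matrix of $(U,V)$ under $\nu^q$. Define
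\begin{equation}\label{rhoN}
\rho_N(dq)=\mathbf 1_B(q)\,c(q)\,e^{-m(q)[a_N+ND(q)]}\,dq,\qquad c(q)=\frac{1}{2\pi m(q)\sqrt{\det\Sigma(q)}},
\end{equation}
where $a_N$ is the unique real number for which $\rho_N$ has mass one.

\begin{prop}[Reduction to the self-overlap]\label{reduction}
Let $\Phi\in C^1$ and assume low temperature. Along any subsequence, the Gibbs measure converges to the $\rho$-state if and only if $\rho_N\to\rho$. All limit points of $(\rho_N)$ are supported on $A$.
\end{prop}

By compactness, the limit points of the Gibbs measure are therefore exactly the $\rho$-states with $\rho$ in the set $\mathcal L$ of limit points of $(\rho_N)$.

The normalization in \eqref{rhoN} is a shift of the energy, which each phase feels through its own $m(q)$. At an isolated nondegenerate maximum, $a_N$ is the usual logarithmic correction of the REM, and it separates phases with different parameters. If $|A|>0$, the factor $1/N$ of the two-dimensional local limit theorem is cancelled by the range of $Nq_\alpha$, which has length of order $N$. The logarithm then disappears, and all Parisi parameters present on $A$ survive.

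\begin{teor}[Smooth nonlinearities]\label{smooth}
Fix an environment. In a) and b), let $\Phi\in C^1$ and assume low temperature.
\begin{itemize}
\item[a)] If $|A|>0$, then $a_N$ has a finite limit $a$, and $\rho_N\to\rho=\mathbf 1_A\,c\,e^{-ma}dq$. The measure $\rho\circ m^{-1}$ has a density.
\item[b)] If $|A|=0$, then $\mathcal L$ is a nonempty, compact and connected subset of $\pr(A)$.
\item[c)] There is no other restriction. Every nonempty compact $A\subset J_0$, together with any set $\mathcal L$ as in b) when $|A|=0$, is produced by some $\Phi\in C^\infty$.
\end{itemize}
\end{teor}

For polynomials, the class to which \eqref{pspin} belongs, the answer is arithmetic.

\begin{teor}[Polynomial nonlinearities]\label{poly}
Fix an environment.
\begin{itemize}
\item[a)] Let $\Phi$ be real-analytic and assume low temperature. Then $A$ is finite, and $D$ has a zero of some even order $2k_x$ at each $x\in A$. The Gibbs measure converges to a $\rho$-state, and $\supp\rho$ is the set of $x\in A$ which maximize $k_x\,m(x)$.
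\item[b)] A $\rho$-state is the limit for some polynomial $\Phi$ in low temperature if and only if $\supp\rho$ is finite and $m(x)/m(x')\in\mathbb Q$ for all $x,x'\in\supp\rho$.
\end{itemize}
\end{teor}

\subsection{Coexistence vs.\ the cavity dynamics}

Let $W_{\alpha,i}$ be i.i.d., non-constant, with all exponential moments, and independent of everything else. The extensive cavity dynamics replaces $H_N(\alpha)$ by
\[
H_N(\alpha)+\vare\sum_{i=1}^NW_{\alpha,i}.
\]
In \cite[Section 3.1]{KSS}, $W$ is the $\log\cosh$ of a Gaussian, and one requires that the limit $N\to\infty$ followed by $\vare\downarrow0$ return the unperturbed overlap law. It is observed there that this requirement is automatically met in the REM approximation. Without concavity it has content, which answers Q3.

\begin{teor}[Cavity selection]\label{cavity}
Let $\Phi\in C^1$, assume low temperature, and put $m^*=\max_Am$. For small $\vare$ the perturbed model is in low temperature. Choose for each such $\vare$ any limit point, as $N\to\infty$, of its Gibbs measure. As $\vare\downarrow0$, the weights of these states converge in law to $\PD(m^*)$.

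If $m$ has a unique maximizer $x^*$ on $A$, the states converge to the $\delta_{x^*}$-state. In that case an unperturbed limiting $\rho$-state meets the above requirement if and only if $\rho=\delta_{x^*}$.
\end{teor}

Even a 1RSB model can be unstable. The proof of Theorem \ref{poly} provides polynomials with $A=\{x,x'\}$, $k_{x'}=1$ and $m(x)<m(x')<k_xm(x)$. The weights then converge to $\PD(m(x))$, while the cavity dynamics leads to $\PD(m(x'))$.

\section{Proofs.}\label{proofs}

Throughout, $0<m_-\le m_+<1$ are the extreme values of $m$ on $B$, and $C$ is a constant which may change from line to line.

\subsection{Thermodynamics at fixed self-overlap.}

Direct differentiation gives
\begin{equation}\label{der}
\partial_\lambda\Pi=\EE_{\nu^{\lambda,m}}U,\qquad
\partial^2_\lambda\Pi=m\var_{\nu^{\lambda,m}}(U),\qquad
\partial_m\Pi=\frac{H(\nu^{\lambda,m}\mid\mu\otimes\gamma)-\log2}{m^2}.
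\end{equation}
Condition E2) says that no nontrivial linear combination of $U$ and $V$ is carried by an arithmetic progression. It therefore holds under every $\nu^{\lambda,m}$, and all the covariance matrices of $(U,V)$ are positive definite.

\begin{lem}\label{thermo}\leavevmode
\begin{itemize}
\item[i)] $P$ is strictly convex and $C^1$. For $q\in J$ the minimizer in \eqref{G} is unique and continuous in $q$, with $\lambda=(P')^{-1}$. Moreover $G\le P(0)$ and $G'=-\lambda$. The set $A$ is nonempty and compact, and $\lambda=\Phi'$ on $A$.
\item[ii)] On $J_0$ the functions $\lambda,m,G$ are real-analytic, $\EE_{\nu^q}(U,V)=(q,G(q))$, and
\begin{equation}\label{dens}
\frac{d\nu^q}{d(\mu\otimes\gamma)}=2\exp\big\{m(q)\,[\lambda(q)(U-q)+V-G(q)]\big\}.
\end{equation}
\item[iii)] The function $m$ is not constant on any open subinterval of $J_0$.
\item[iv)] $G-\hh$ is strictly concave on $J$.
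\end{itemize}
\end{lem}

\begin{proof}
i) In the variables $(\lambda,1/m)$, the second derivative of $\Pi$ in a direction $(a,t)\ne0$ is
\[
m\var_{\nu^{\lambda,m}}\big(aU-tm(\lambda U+V)\big)>0.
\]
By Jensen's inequality, $\Pi(\lambda,m)\ge\E(\lambda U+V)+m^{-1}\log2$. Hence $\Pi(\lambda,\cdot)$ has a unique minimizer $m_\lambda$, continuous in $\lambda$, and $P$ is strictly convex. The smooth function $\Pi(\cdot,m_\lambda)$ touches $P$ from above at $\lambda$, so $P'(\lambda)=\partial_\lambda\Pi(\lambda,m_\lambda)\in(0,1)$. The claims on $G$ follow by Legendre duality. Those on $A$ follow from $(\Phi+G)'=\Phi'-\lambda$, because $\Phi'$ is bounded on $J$ while $\lambda$ increases from $-\infty$ to $+\infty$.

ii) On $J_0$ the minimizer solves $\partial_\lambda\Pi=q$ and $\partial_m\Pi=0$. The Hessian is invertible, so the analytic inverse function theorem applies. Formula \eqref{dens} restates $\Pi(\lambda(q),m(q))=G(q)+\lambda(q)q$. By \eqref{der}, $\EE_{\nu^q}U=q$ and $\nu^q$ has relative entropy $\log2$. Integrating the logarithm of \eqref{dens} gives $\EE_{\nu^q}V=G(q)$.

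iii) Otherwise $m$ is constant on a component of $J_0$, and by continuity this component is all of $J$. Then $H(\nu^{\lambda,m}\mid\mu\otimes\gamma)=\log2$ for all $\lambda$. If $u<\operatorname{ess\,sup}U$, then $\nu^{\lambda,m}(U>u)\to1$ as $\lambda\to\infty$. Relative entropy decreases under the map $\mathbf 1_{\{U>u\}}$, so $\PP(U>u)\ge1/2$. Thus $U$ has an atom of mass at least $1/2$ at its essential supremum, and likewise at its essential infimum. It takes at most two values, contradicting E2).

iv) Let
\begin{equation}\label{Gm}
G_m(q)=\min_\lambda\{\Pi(\lambda,m)-\lambda q\}.
\end{equation}
This function is smooth on $J$, with $G_m''(q)=-1/(m\var U)$, the variance being taken under the measure $\nu^{\lambda,m}$ which gives $U$ the mean $q$. Since $U\in[0,1]$ is not $\{0,1\}$-valued, $\var U<q(1-q)$. So each $G_m-\hh$ is strictly concave. The same holds for $G-\hh$, which is their pointwise attained minimum.
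\end{proof}

\subsection{The limiting Gibbs measure: proof of Proposition \ref{reduction}.}

We have $D\ge0$, and $ND\le C$ on an interval of length $1/N$ around a point of $A$. Hence $-C\log N\le a_N\le C$ for large $N$. It follows that
\begin{equation}\label{conc}
\rho_N\big(ND>N^{1/5}\big)\le N^Ce^{-m_-N^{1/5}}\to0,
\end{equation}
so limit points are supported on $A$. The $\rho$-state determines $\rho$ by Lemma \ref{ident}. By compactness it is thus enough to prove the ``if'' part. We work along a subsequence with $\rho_N\to\rho$.

Put $z_\alpha=H_N(\alpha)-NF-a_N$, and fix an open set $O\supset A$ whose closure lies in the interior of $B$.

\medskip\noindent\emph{Step 1: self-overlaps outside $O$.}
For every $r\in[0,1]\setminus O$ there is $\lambda$ with
\[
\Phi(r)+P(\lambda)-\lambda r<F.
\]
If $r\in J$, take $\lambda=\lambda(r)$. If $r\ge\sup J$, take $\lambda>\max_{[0,1]}|\Phi'|$. Then $q=P'(\lambda)$ is not in $A$ and is smaller than $r$, so the left side is at most $\Phi(q)+G(q)<F$. The case $r\le\inf J$ is symmetric.

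By compactness, finitely many values $\lambda_j$ achieve this with a uniform margin $\delta>0$. Therefore
\[
\sum_{\alpha:\,q_\alpha\notin O}e^{z_\alpha}\le e^{-\delta N-a_N}\sum_jT_j,\qquad
T_j=\sum_\alpha e^{\sum_i(\lambda_jU_{\alpha,i}+V_{\alpha,i})-NP(\lambda_j)}.
\]
Subadditivity of $t\mapsto t^m$ gives $\E T_j^{m}\le1$ for $m=m_{\lambda_j}$. (This is the fractional moment bound attributed to Guerra in \cite{BK}.) So the sum on the left tends to zero in probability.

\medskip\noindent\emph{Step 2: the intensity.}
For $q\in B$ let $\mathsf P^q=(\nu^q)^{\otimes N}$, with expectation $\EE^q$, and consider the sums
\begin{equation}\label{sums}
\xi=\sum_{i=1}^N(U_i-q),\qquad\eta=\sum_{i=1}^N\big[\lambda(q)(U_i-q)+V_i-G(q)\big],
\end{equation}
which are centered under $\mathsf P^q$. For a single configuration, \eqref{dens} gives $2^Nd\PP=e^{-m(q)\eta}d\mathsf P^q$. Moreover $q_\alpha=q+\xi/N$ and $z_\alpha=\eta-y_N(q)+r_N(q,\xi)$, where
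\[
y_N(q)=a_N+ND(q),\qquad r_N(q,\xi)=N\big[\Phi(q+\xi/N)-\Phi(q)\big]-\lambda(q)\xi.
\]
Let $\psi$ be a continuous probability density supported in $[-1,1]$, and let $\phi\ge0$ vanish outside $\overline O\times\R$. We insert $1=\int N\psi(N(q_\alpha-q))\,dq$ and change measure separately for each $q$. For large $N$ this gives the identity
\begin{equation}\label{key}
\E\sum_\alpha\phi(q_\alpha,z_\alpha)=\int K_N(q)\,\rho_N(dq),
\end{equation}
where, with $\eta'=\eta-y_N(q)$,
\[
K_N(q)=\frac N{c(q)}\,\EE^q\Big[\psi(\xi)\,\phi\big(q+\tfrac\xi N,\ \eta'+r_N(q,\xi)\big)\,e^{-m(q)\eta'}\Big].
\]
For $q\in B$ and $|\xi|\le1$ we have $|r_N|\le C$. By Lemma \ref{llt} i), uniformly in $z\in\R$,
\begin{equation}\label{tail}
\E\,\#\{\alpha:\ q_\alpha\in\overline O,\ z_\alpha\in[z,z+1]\}\le C\left(e^{-m_-z}+e^{-m_+z}\right).
\end{equation}

Now let $\phi$ be continuous with compact support on $\overline O\times\R$. Then $K_N$ is uniformly bounded, for the same reason. Suppose that $q_N\to q$ and $ND(q_N)\le N^{1/5}$. Then $q\in A$, so $\Phi'(q)=\lambda(q)$ and $r_N(q_N,\cdot)\to0$ uniformly on $[-1,1]$. Also $y_N(q_N)=o(\sqrt N)$. Lemma \ref{llt} ii) and the definition of $c$ give
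\[
K_N(q_N)\to\int\phi(q,z)\,m(q)e^{-m(q)z}\,dz.
\]
By \eqref{conc} and \eqref{key}, the intensity of the points $(q_\alpha,z_\alpha)$ converges vaguely on $\overline O\times\R$ to $m(q)e^{-m(q)z}\rho(dq)\,dz$. These points are i.i.d., so they converge to the Poisson process with this intensity. That process is $(x_j,\log t_j)_j$ from Definition \ref{state}.

By \eqref{tail}, for $M>0$,
\[
\E\,\#\{\alpha:q_\alpha\in\overline O,\ z_\alpha>M\}\le Ce^{-m_-M},\qquad
\E\sum_{\alpha:\,q_\alpha\in\overline O,\ z_\alpha<-M}e^{z_\alpha}\le Ce^{-(1-m_+)M}.
\]
Let $M\to\infty$ and use Step 1. We conclude that the ranked points $(q_\alpha,e^{z_\alpha})$ and the total sum $\sum_\alpha e^{z_\alpha}$ converge jointly to the ranked points $(x_j,t_j)$ and $\sum_jt_j$.

\medskip\noindent\emph{Step 3: distinct configurations.}
Fix $M,\delta>0$. Call a pair $\alpha\ne\alpha'$ bad if $q_\alpha,q_{\alpha'}\in\overline O$, $z_\alpha,z_{\alpha'}\ge-M$ and
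\[
|q_N(\alpha,\alpha')-b(q_\alpha)b(q_{\alpha'})|>\delta.
\]
Apply the insertion and the change of measure of Step 2 to both configurations, with parameters $q,q'$. For a bad pair $\eta\ge a_N-M-C$, so both factors $e^{-m\eta}$ are at most polynomial in $N$. Under $\mathsf P^q\otimes\mathsf P^{q'}$ the overlap is an average of $N$ i.i.d.\ variables in $[-1,1]$ with mean $b(q)b(q')$. For large $N$ this mean is within $\delta/2$ of $b(q_\alpha)b(q_{\alpha'})$. By Hoeffding's inequality the expected number of bad pairs is at most $N^Ce^{-N\delta^2/8}$, which tends to zero. This identifies the off-diagonal overlaps. \qed

\subsection{Finitely many phases: proof of Theorem \ref{poly}.}

\begin{lem}\label{laplace}
Assume low temperature, that $A$ is finite, and that $D(q)\sim\kappa_x(q-x)^{2k_x}$ as $q\to x$, with $\kappa_x>0$, for each $x\in A$. Put
\[
\vartheta=\max_{x\in A}k_xm(x),\qquad C_x=c(x)\int_\R e^{-m(x)\kappa_xu^{2k_x}}du.
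\]
Then
\[
\rho_N\to\sum_{x\in A:\ k_xm(x)=\vartheta}C_x\,e^{-m(x)a}\,\delta_x,
\]
where $a$ is the number for which the right side has mass one.
\end{lem}

\begin{proof}
By \eqref{conc} we may restrict $\rho_N$ to $\{ND\le N^{1/5}\}$. The part of this set near $x$ has polynomially small diameter, so $(m(q)-m(x))a_N\to0$ uniformly there. Write $a_N=a_N'-(\log N)/(2\vartheta)$ and substitute $q=x+uN^{-1/(2k_x)}$. By dominated convergence, this part has mass
\[
(C_x+o(1))\,N^{-1/(2k_x)}e^{-m(x)a_N}=(C_x+o(1))\,e^{-m(x)a_N'}\,N^{(k_xm(x)-\vartheta)/(2k_x\vartheta)}.
\]
The exponents of $N$ on the right are nonpositive and at least one vanishes. Since the masses add up to $1+o(1)$, the sequence $a_N'$ is bounded and converges to $a$.
\end{proof}

Let $\Phi$ be real-analytic. Then $D$ is analytic on $J_0$. It cannot vanish on a whole component, because $A$ is a compact subset of the open set $J_0$. So $A$ is finite, and the zeros have even order as $D\ge0$. Lemma \ref{laplace} and Proposition \ref{reduction} prove a). They also prove necessity in b), since $m(x)=\vartheta/k_x$ on $\supp\rho$.

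Conversely, take any nonempty finite set $A\subset J_0$, integers $k_x\ge1$ and numbers $\kappa_x>0$. By Hermite interpolation there is a polynomial $\Phi_0$ with
\[
\Phi_0(q)+G(q)=-\kappa_x(q-x)^{2k_x}+O(|q-x|^{2k_x+1})\qquad(q\to x\in A).
\]
Set $\Phi(q)=\Phi_0(q)-M\prod_{x\in A}(q-x)^{2k_x+2}$. On a punctured neighbourhood of $A$ we have $\Phi_0+G<0$. Outside this neighbourhood, $\Phi_0+G$ is bounded above on $J$ and the product is bounded away from zero. For large $M$ we thus have $\Phi+G<0$ on $J\setminus A$, so $\Phi$ realizes the data $(A,k_x,\kappa_x)$.

Given $\rho$ as in b), take $A=\supp\rho$. By commensurability we can choose the $k_x$ so that $k_xm(x)$ does not depend on $x$. We then choose $\kappa_x$ so that $C_x=\rho\{x\}$. Lemma \ref{laplace} applies with $a=0$ and gives $\rho_N\to\rho$. \qed

\subsection{The sharp threshold: proof of Theorem \ref{range}.}

Under a), $\Phi+G=(\Phi+\hh)+(G-\hh)$ is strictly concave by Lemma \ref{thermo} iv). So $A$ is a single point, and Proposition \ref{reduction} concludes.

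For b) it is not enough to produce two maxima. By Lemma \ref{laplace}, two nondegenerate maxima coexist only if their Parisi parameters agree. We therefore solve a Curie-Weiss problem at one fixed value of $m$, and then choose the reference measure so that two of its solutions have relative entropy exactly $\log2$.

Let $S=[-1,1]$ and $g(x)=x$. Let $\gamma$ be uniform on $[0,1]$, and let $\gamma_\beta$ have density proportional to $e^{\beta y}$ with respect to $\gamma$. As $\beta$ runs through $(0,\infty)$, so does $H(\gamma_\beta\mid\gamma)$.

\medskip\noindent\emph{Step 1: two nondegenerate maxima.}
Suppose $q_0(1-q_0)\Phi''(q_0)>1$. By approximating the Bernoulli law of mean $q_0$, choose $\tilde\mu$ with a positive continuous density on $[0,1]$ such that
\[
\EE_{\tilde\mu}U=q_0,\qquad\Phi''(q_0)\var_{\tilde\mu}(U)>1.
\]
Let $I$ be the Cram\'er rate function of $U$ under $\tilde\mu$. It is analytic on $(0,1)$ with $I''>0$, it tends to $\infty$ at both ends, and $I''(q_0)=1/\var_{\tilde\mu}(U)$. The function $\Phi''/I''$ is $C^1$, so by Sard's theorem it has a regular value $s$ with $1<s<\Phi''(q_0)/I''(q_0)$.

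The function $\Phi-sI$ is not concave and tends to $-\infty$ at both ends. Its concave envelope therefore contains a segment joining two contact points. In other words, for some $\theta$ the function
\[
R(q)=\Phi(q)+\theta q-sI(q)
\]
has two distinct global maximizers $x_1,x_2$. Every global maximizer $x$ satisfies $R''(x)<0$. Indeed, $R''(x)=0$ would force $R'''(x)=0$, and then $s$ would be a critical value of $\Phi''/I''$.

\medskip\noindent\emph{Step 2: equal entropies.}
Let $\nu_i$ have density proportional to $e^{I'(x_i)U}$ with respect to $\tilde\mu$, so that $\EE_{\nu_i}U=x_i$. Put $\mu_t=t\nu_1+(1-t)\nu_2$. The continuous function $H(\nu_1\mid\mu_t)-H(\nu_2\mid\mu_t)$ is positive at $t=0$ and negative at $t=1$. So for some $t\in(0,1)$ the two entropies have a common value $H_0$. Since $d\nu_1/d\mu_t<1/t$ and $d\nu_2/d\mu_t<1/(1-t)$,
\[
H_0<\min\Big\{\log\frac1t,\ \log\frac1{1-t}\Big\}\le\log2.
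\]
We can thus choose $\beta>0$ with $H(\gamma_\beta\mid\gamma)=\log2-H_0$. Define
\[
\mu=\mu_t,\qquad f_1(x)=\theta x^2-s\log\frac{d\mu}{d\tilde\mu}(x),\qquad f_2(y)=s\beta y.
\]
Here $d\mu/d\tilde\mu$ is a positive combination of two exponentials of $x^2$, so $f_1$ is continuous on $S$. The environment is regular.

\medskip\noindent\emph{Step 3: the set $A$.}
Put $m_0=1/s<1$. By construction,
\[
\E e^{m_0(\lambda U+V)}=\EE_{\tilde\mu}e^{m_0(\lambda+\theta)U}\cdot\EE_\gamma e^{\beta Y}.
\]
In the notation \eqref{Gm}, this gives $\Phi+G\le\Phi+G_{m_0}=R+\kappa$ for a constant $\kappa$.

For $\lambda=sI'(x_i)-\theta$ we have $\nu^{\lambda,m_0}=\nu_i\otimes\gamma_\beta$. This measure gives $U$ the mean $x_i$ and has relative entropy $\log2$. By \eqref{der} and convexity, $x_i\in J$, $m(x_i)=m_0$ and $G(x_i)=G_{m_0}(x_i)$. Hence $F=\max R+\kappa$ and $x_1,x_2\in A$.

Any $x\in A$ must maximize $R$ and satisfy $G(x)=G_{m_0}(x)$. By uniqueness in \eqref{G}, $m(x)=m_0$, so the model is in low temperature. From $D\ge\max R-R$ we get $D''(x)>0$. Thus $A$ is finite, and Lemma \ref{laplace} applies with $k_xm(x)=m_0$ for all $x\in A$. The limit $\rho$ charges every point of $A$. The overlap law charges $x_1$, $x_2$ and the smaller value $b(\min\{x_1,x_2\})^2$. \qed

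\subsection{All limit points: proof of Theorem \ref{smooth}.}

Shifting $a_N$ by $t$ in \eqref{rhoN} multiplies the density by a factor between $e^{-m_-t}$ and $e^{-m_+t}$. This gives the following fact, which we use twice.
\begin{itemize}
\item[$(*)$] If the measures $\mathbf 1_B\,c\,e^{-m[a_N'+ND]}dq$ have mass tending to one, then $a_N-a_N'\to0$, and their total variation distance from $\rho_N$ tends to zero.
\end{itemize}

a) Define $a$ by $\int_Ac\,e^{-ma}dq=1$. The sequence $a_N$ is nonincreasing and bounded below by $a$. By dominated convergence, $a_N\to a$ and $\rho_N\to\rho$. By Lemma \ref{thermo} ii) and iii), $m'$ has finitely many zeros in $B$, so $\rho\circ m^{-1}$ has a density.

b) By \eqref{conc}, $\int(1-e^{-mD})\,d\rho_N\to0$. Applying $(*)$ with $a'_{N+1}=a_N$ shows that $\rho_{N+1}-\rho_N\to0$ in total variation. In a compact metric space, a sequence whose steps tend to zero has a nonempty, compact and connected set of limit points.

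c) Given $A$, choose $B$ as before. It suffices to construct $D\in C^\infty(\R)$, nonnegative and with zero set $A$, for which the measures \eqref{rhoN} behave as required. Indeed, take $\chi\in C_c^\infty(J_0;[0,1])$ equal to one on $B$, and put
\[
\Phi=-\chi\,(G+D)-(1-\chi)(P(0)+1).
\]
Then $\Phi$ is smooth, $\Phi+G=-D$ on $B$, and $\Phi+G<0$ on $J\setminus A$.

Every closed set is the zero set of a smooth nonnegative function, which settles the case $|A|>0$. Let now $|A|=0$. We shall place flat wells near $A$ which are abandoned one generation at a time as $N$ grows.

\medskip\noindent\emph{Step 1: a slow path.}
Let $d$ be a metric for $\pr(A)$. As $\mathcal L$ is compact and connected, for each $n$ it contains a finite chain with steps at most $1/n$, which starts and ends at a fixed point and passes within $1/n$ of every point of $\mathcal L$. Concatenate these chains and perturb them slightly. This yields finitely supported $\tau_j\in\pr(A)$ with $d(\tau_j,\tau_{j+1})\to0$ and with set of limit points $\mathcal L$. The sequence $\sigma_l=\tau_{\lfloor\log l\rfloor}$ has the same limit points, and
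\begin{equation}\label{slow}
\max_{k\le l\le Mk}d(\sigma_k,\sigma_l)\to0\quad(k\to\infty)\qquad\text{for every }M>1.
\end{equation}

\medskip\noindent\emph{Step 2: the wells.}
For each atom $x$ of $\sigma_l$ put
\[
\ell_{l,x}=\frac{\sigma_l\{x\}}{c(x)}\left(l^{-m(x)}-(l+1)^{-m(x)}\right),\qquad r_l=l^{-m_-/2}.
\]
Then $\sum_x\ell_{l,x}/r_l\le Cl^{-1-m_-/2}$. We only use indices $l\ge l_0$, where $l_0$ is so large that $\sum_{l,x}\ell_{l,x}/r_l<1$ and the closed $2r_{l_0}$-neighbourhood of $A$ lies in $B$. Choose pairwise disjoint closed intervals $\Delta_{l,x}\subset(0,1)$ of lengths $\ell_{l,x}/r_l$.

Write $\R\setminus A$ as a countable union of compact intervals $Q$ with disjoint interiors and $|Q|\le\operatorname{dist}(Q,A)$ (a Whitney decomposition). Those which meet $[x-r_l,x+r_l]$ lie in $[x-2r_l,x+2r_l]$. Since $|A|=0$, finitely many of them have total length at least $r_l$. In each of these take the image of $\Delta_{l,x}$ under the increasing affine map of $[0,1]$ onto $Q$. After shortening the images if necessary, their union is a compact set
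\[
E_{l,x}\subset[x-2r_l,x+2r_l]\setminus A,\qquad|E_{l,x}|=\ell_{l,x}.
\]
These sets are pairwise disjoint. Put $E_l=\bigcup_xE_{l,x}$, $E_{\ge k}=\bigcup_{l\ge k}E_l$ and
\[
\omega_k(dq)=\mathbf 1_{E_{\ge k}}(q)\,c(q)\,k^{m(q)}\,dq.
\]
We claim that
\begin{equation}\label{omega}
\omega_k(\phi)-\sigma_k(\phi)\to0\qquad\text{for all }\phi\in C(B).
\end{equation}
For $l\ge k$ let
\[
u_{k,l}(x)=\Big(\frac kl\Big)^{m(x)}-\Big(\frac k{l+1}\Big)^{m(x)}=\int_l^{l+1}m(x)\Big(\frac kt\Big)^{m(x)}\frac{dt}t.
\]
Then $0\le u_{k,l}\le l^{-1}(k/l)^{m_-}$ and $\sum_{l\ge k}u_{k,l}=1$. Since $r_k\log k\to0$, we have $\phi(q)c(q)k^{m(q)}=(\phi(x)+o(1))c(x)k^{m(x)}$ uniformly for $q\in E_{l,x}$ and $l\ge k$. Therefore
\[
\omega_k(\phi)-\sigma_k(\phi)=\sum_{l\ge k}(\sigma_l-\sigma_k)(\phi\,u_{k,l})+o(1).
\]
The terms with $l>Mk$ contribute $O(M^{-m_-})$. The functions $l\,u_{k,l}$ with $k\le l\le Mk$ are uniformly bounded and equicontinuous, and $\sum_{k\le l\le Mk}1/l\le1+\log M$. So these terms contribute $o(1)$ by \eqref{slow}. Letting $M\to\infty$ proves \eqref{omega}. The same estimates give $\omega_k(E_k)=O(1/k)$.

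\medskip\noindent\emph{Step 3: the depths.}
The set $A'=A\cup E_{\ge l_0}$ is compact, and so is each $A'\setminus E_l$. Take a smooth $D_0\ge0$ with zero set $A'$, constant outside a compact set. Take $\chi_l\in C_c^\infty(\R;[0,1])$ equal to one on $E_l$ and to zero on $A'\setminus E_l$. By dominated convergence,
\[
\delta(N)=\int_{B\setminus A'}e^{-m_-ND_0}\,dq\to0.
\]
Choose $d_{l_0},N_{l_0},d_{l_0+1},N_{l_0+1},\dots$ in this order, with $d_l>0$ decreasing and $N_l$ strictly increasing integers, so that
\[
d_l\|\chi_l\|_{C^l}\le2^{-l},\qquad\delta(N_l)+e^{-m_-N_ld_l}\le l^{-2},\qquad N_l\,d_{l+1}\le1/l.
\]
The function $D=D_0+\sum_ld_l\chi_l$ is smooth with bounded derivatives. It has zero set $A$ and equals $d_l$ on $E_l$.

For real $N\in[N_{k-1},N_k]$, compare $\mathbf 1_B\,c\,k^{m}e^{-mND}dq$ with $\omega_k$.
\begin{itemize}
\item On $B\setminus E_{\ge k}$ the first measure has mass at most $Ck(k-1)^{-2}$, because $|A|=0$.
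\item On $E_k$ both measures have mass $O(1/k)$.
\item On $E_{\ge k+1}$ the ratio of their densities lies in $[e^{-1/k},1]$.
\end{itemize}
Their total variation distance thus tends to zero. By \eqref{omega} and $(*)$ with $a_N'=-\log k$, we get $\rho_N(\phi)-\sigma_k(\phi)\to0$ for all $\phi\in C(B)$. The set of limit points of $(\rho_N)$ is therefore $\mathcal L$. Since $N$ was allowed to be real, the same holds with $tD$ in place of $D$, for any $t\in(0,1]$. \qed

\subsection{Just above the threshold: proof of Theorem \ref{continuum}.}

Take $S$, $g$ and $\gamma$ as in the proof of Theorem \ref{range}, and define $\beta_c>0$ by $H(\gamma_{\beta_c}\mid\gamma)=\log2$. Let $f_1=0$ and $f_2(y)=\beta y$ with $\beta>\beta_c$. By \eqref{der}, $\Pi(0,\cdot)$ is minimal at $m_0=\beta_c/\beta<1$. Choose $\beta$ close to $\beta_c$, and $\mu$ with a density on $[0,1]$ and close to $(\delta_0+\delta_1)/2$, so that
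\[
m_0\var_\mu(U)>\frac1{4+\vare}.
\]
Since $\partial_\lambda\Pi(0,m)=\EE_\mu U$ does not depend on $m$, we have $P''(0)=m_0\var_\mu(U)$. Hence $0<-G''<4+\vare$ on an open interval $J_1\subset J_0$ around $\EE_\mu U$.

Let $A\subset J_1$ be a compact interval of positive length, and take $\chi\in C_c^\infty(J_1;[0,1])$ with $\{\chi=1\}=A$. Define $\Phi\in C^\infty(\R)$ by
\[
\Phi''=-\chi\,G'',\qquad\Phi=-G\ \text{ on }A.
\]
Then $\Phi''\ge0$ and $\max\Phi''<4+\vare$. The function $\Phi+G$ is concave on $J$, vanishes on $A$, and has negative second derivative on $J_1\setminus A$. Its set of maximizers is thus $A$. By Theorem \ref{smooth} a), the Gibbs measure converges to a $\rho$-state for which both $\rho$ and $\rho\circ m^{-1}$ have densities. Lemma \ref{ident} then gives a).

The first marginal of $\nu^q$ is the exponential tilt of $\mu$ in $X^2$ under which $X^2$ has mean $q$. As $X\ge0$, we get
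\[
b(q)>0,\qquad b'(q)=\frac{\cov_{\nu^q}(X,X^2)}{\var_{\nu^q}(X^2)}>0.
\]
So, before relabelling, each of the countably many variables $x_j$ and $b(x_i)b(x_j)$ has a density. Almost surely none of them falls in a given null set, which proves b). The $b(x_j)$ are positive and almost surely distinct, so the three overlaps in c) are distinct. Ultrametricity would require the two smallest to be equal.

Finally, pick interior points $x,x'$ of $A$ with $m(x)\ne m(x')$. Let $D$ be the function constructed for Theorem \ref{smooth} c), with zero set $\{x,x'\}$, with the interval $A$ in the role of $B$, and with $\mathcal L=\pr(\{x,x'\})$. For small $t>0$ the nonlinearity $\Phi-tD$ has second derivative bounded by $4+\vare$ in absolute value. Its ranked weights have both $\PD(m(x))$ and $\PD(m(x'))$ as limit points. \qed

\subsection{Cavity selection: proof of Theorem \ref{cavity}.}

We may assume $\E W=0$, and write $v=\var W>0$. The perturbed model has $V+\vare W$ in place of $V$. It belongs to our class, after enlarging $S$, because E1) and E2) are preserved by independence. We mark its quantities with an index $\vare$. Uniformly in $\lambda$ and $m\in(0,1]$,
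\begin{equation}\label{pert}
\Pi_\vare(\lambda,m)-\Pi(\lambda,m)=\frac1m\log\E e^{\vare mW}=\frac{v\vare^2}2\,\big(m+O(\vare)\big).
\end{equation}
By uniqueness, the minimizer of $\Pi_\vare(\lambda,\cdot)$ is jointly continuous in $(\vare,\lambda)$. Hence $P_\vare'\to P'$ locally uniformly on $\R$, and $(\lambda_\vare,m_\vare,b_\vare)\to(\lambda,m,b)$ locally uniformly on $J$. Since $\lambda_\vare=\Phi'$ is bounded on $A_\vare$, these sets stay in a fixed compact subset of $J$ for small $\vare$.

Let $x_\vare\in A_\vare$, and let $x\in A$ satisfy $m(x)=m^*$. Use the unperturbed minimizer in \eqref{G} at $x_\vare$, and the perturbed one at $x$. By \eqref{pert},
\[
G_\vare(x_\vare)\le G(x_\vare)+\frac{v\vare^2}2\big(m(x_\vare)+o(1)\big),\qquad
G_\vare(x)\ge G(x)+\frac{v\vare^2}2\big(m^*+o(1)\big).
\]
As $x_\vare$ maximizes $\Phi+G_\vare$, it follows that
\[
0\le D(x_\vare)\le\frac{v\vare^2}2\big(m(x_\vare)-m^*+o(1)\big).
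\]
Every limit point of $x_\vare$ therefore lies in $A$ and has Parisi parameter $m^*$. Thus $\sup_{A_\vare}|m_\vare-m^*|\to0$, and the perturbed model is in low temperature for small $\vare$.

By Proposition \ref{reduction}, its limiting states have all their $x_j$ in $A_\vare$. Realize them with a common sequence $(\Gamma_j)$. By dominated convergence, $(\Gamma_j^{-1/m_\vare(x_j)})_j\to(\Gamma_j^{-1/m^*})_j$ in $\ell^1$ almost surely, so the weights converge to $\PD(m^*)$. If $x^*$ is unique, then $A_\vare$ shrinks to $x^*$, and the overlaps converge as well. The last assertion follows from Lemma \ref{ident} iii). \qed

\appendix

\section{A uniform local limit theorem.}

The following is Stone's local limit theorem \cite{St}, made uniform over a compact family of laws. We include the usual Fourier proof, in the form given in \cite[Chapter 10]{Br}.

\begin{lem}\label{llt}
Let $\mathbf S_N=(\xi,\eta)$ be as in \eqref{sums}.
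\begin{itemize}
\item[i)] For compact $K\subset\R^2$, the numbers $N\,\mathsf P^q(\mathbf S_N-y\in K)$ are bounded uniformly in $N$, $q\in B$ and $y\in\R^2$.
\item[ii)] If $q_N\to q$ in $B$ and $y_N=o(\sqrt N)$, then $N\,\mathsf P^{q_N}(\mathbf S_N-y_N\in\cdot)$ converges vaguely to Lebesgue measure divided by $2\pi\sqrt{\det\Sigma(q)}$.
\end{itemize}
\end{lem}

\begin{proof}
One summand of $\mathbf S_N$ is centered and has third moments bounded in $q\in B$. Its covariance matrix is continuous in $q$ and has determinant $\det\Sigma(q)>0$. Its characteristic function $\varphi_q(t)$ is jointly continuous. By E2), for each $M$ there is thus $\kappa>0$ with $|\varphi_q(t)|\le e^{-\kappa|t|^2}$ for $|t|\le M$ and $q\in B$.

Let $u$ be continuous and integrable, with compactly supported Fourier transform $\hat u$. Then
\[
N\,\EE^qu(\mathbf S_N-y)=\frac1{(2\pi)^2}\int\hat u(t/\sqrt N)\,e^{-it\cdot y/\sqrt N}\,\varphi_q(t/\sqrt N)^N\,dt.
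\]
This is bounded uniformly in $N,q,y$. In the situation of ii), it converges to $\int u/(2\pi\sqrt{\det\Sigma(q)})$ by dominated convergence. There is a strictly positive $u$ of this kind, namely $u(z)=k(z_1)k(z_2)$ with $k(s)=s^{-2}(\sin^2s+\sin^2(\sqrt2s))$. This gives i). Applying the convergence to $u(z)e^{i\theta\cdot z}$ for all $\theta\in\R^2$, L\'evy's continuity theorem shows that the measures in ii), multiplied by $u$, converge weakly. This gives ii).
\end{proof}

\section{Telling the states apart.}

\begin{lem}\label{ident}
Let $\zeta=\rho\circ m^{-1}$.
\begin{itemize}
\item[i)] The law of the weights of the $\rho$-state determines $\zeta$, and the $\rho$-state determines $\rho$.
\item[ii)] The law of the weights is a mixture of the laws $\PD(m)$ only if $\zeta$ is a point mass.
\item[iii)] If the overlap law is carried by two points, then $\rho$ is the point mass at the larger one.
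\end{itemize}
\end{lem}

\begin{proof}
The $t_j$ form a Poisson process with $\E\#\{j:t_j>u\}=\Psi(u)=\int u^{-m}\zeta(dm)$. Let $\hat m=\max\supp\zeta$. Then $\Psi(au)/\Psi(u)\to a^{-\hat m}$ as $u\downarrow0$, for each $a>0$. Put $T=\sum_jt_j$ and $n(u)=\#\{j:w_j>u\}$. By the strong law of large numbers, almost surely as $u\downarrow0$,
\begin{equation}\label{count}
n(u)\sim\Psi(Tu)\sim T^{-\hat m}\Psi(u),\qquad\frac{\log n(u)}{\log(1/u)}\to\hat m.
\end{equation}
Thus $T$ is a measurable function of the weights.

Suppose that $\tilde\zeta$ gives the same law of the weights. By \eqref{count} it has the same $\hat m$, and $\tilde\Psi(u)/\Psi(u)$ has a finite positive limit. So $\tilde T=aT$ as functions of the weights, for a constant $a$. The two Poisson processes then agree in law up to the factor $a$, that is, $\tilde\Psi(u)=\Psi(u/a)$. Since $\Psi(1)=\tilde\Psi(1)=1$ and $\Psi$ is strictly decreasing, $a=1$. Uniqueness of Laplace transforms gives $\tilde\zeta=\zeta$. Once $\zeta$ is known, the state determines the law of the Poisson process $(Tw_j,x_j)_j$, and hence $\rho$. This proves i).

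Under $\PD(m)$ the second limit in \eqref{count} equals $m$. A mixture as in ii) must therefore reduce to $\PD(\hat m)$, and i) gives $\zeta=\delta_{\hat m}$.

For iii), let $x\in\supp\rho$. The support of the overlap law contains both $x$ and $b(x)^2$. Since $g(X)$ is not constant, $b(x)^2<x$, so $x$ is the larger of the two points.
\end{proof}

\end{document}
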